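\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Price of Ordinal Feedback: Error Floor, Query Complexity and Ranking Length in Stochastic Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic rank oracle draws a fresh sample and sorts a list of points exactly by their loss on it. This hides the scale of each sample loss, so in general the minimizer of the mean cannot be found. We determine when it can, and at what cost, for $L$-smooth losses with a $\mu$-strongly convex mean, $L\ge2\mu$, in dimension $d\ge3$. The gradient noise has variance at most $\sigma^2$ and is $\delta$-Lipschitz. Its law is otherwise arbitrary and unknown. For $\delta$ below a constant multiple of $\mu$, the smallest attainable error is $\Theta(\sigma^2\delta^2/\mu^3)$, with absolute constants. For a target $\eps$ between this floor and $\sigma^2/\mu$, the query complexity has order $n^{3/2}$, where $n=\sigma^2/(\mu\eps)$, whereas function values need only order $n$. Rates are tight up to factors polynomial in $d$, $L/\mu$ and a logarithm. When $\eps$ exceeds the floor by such a factor, we also find the trade-off in the ranking length: for every $N\ge4$, order $n+n^2/N^2$ rankings of $N$ points are necessary and sufficient. In the same regime, under a bound on the $q$-th moment of the noise, rankings match the order of function values if and only if $q\ge4$.
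\end{abstract}

\section{Introduction}

Zeroth-order (ZO) methods minimize a function without its gradient, and many do not use its values either. Evolution strategies keep only the order of their offspring \citep{hansen}. In learning from human feedback, an annotator sorts several responses without scoring them \citep{ouyang}. The order usually depends on a random sample, such as a minibatch or the annotator, while the objective is an average over samples.

\citet{tang} analyze a rank-based method for a fixed objective. \citet{ye} studies the model of this paper, in which each call draws one sample $\xi$ and ranks $N$ points by $f(\cdot;\xi)$. For smooth strongly convex objectives that work states a query complexity of order $1/\eps$, the same as with function values, and concludes that ordinal information is enough. However, its step size is proportional to $\norm{\nabla f(x_t;\xi_t)}$, which the oracle does not supply. The same work asks what information efficient ZO optimization requires, and how the richness of the feedback trades against the number of queries.

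Some information is certainly lost. \citet{saha} observe that rescaling individual sample losses preserves all comparisons but can move the minimizer. \citet{chen} show that even the gradient direction may be unidentifiable, and they turn to comparisons whose error rate depends on the loss gap. Other remedies use growing minibatches \citep{boucherouite,chayti} or symmetric noise \citep{bernstein}. For a deterministic function with controlled curvature, \citet{pan} recover the gradient direction to accuracy $\gamma$ from one ranking whose length grows like $\gamma^{-1/2}$. These results do not determine the attainable accuracy or the cost of single-sample rankings under general noise.

We answer both questions for smooth strongly convex problems with $d\ge3$ and $L\ge2\mu$. Let $n=\sigma^2/(\mu\eps)\ge1$, and let $\delta$ be the Lipschitz constant of the gradient noise. The rates below omit factors polynomial in $d$, $L/\mu$ and a logarithm. Our contributions are as follows.
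\begin{itemize}
\item \textbf{Error floor.} Accuracy $\eps$ is attainable if $\delta\sqrt n\le c_0\mu$ for an absolute constant $c_0$. It is unattainable if $\min\{\delta,\mu\}\sqrt n\ge9\mu$. Thus the obstruction is variation in curvature between samples. Skewed noise alone causes no floor.
\item \textbf{Query complexity.} Under bounded variance and $\delta\sqrt n\le c_0\mu$, the optimal number of queries has order $n^{3/2}$, against $n$ for function values.
\item \textbf{Ranking length.} Suppose the noise has a bounded $q$-th moment and $\delta\sqrt n/\mu$ is smaller than the inverse of one of the omitted factors. Put $K=n^{q/(2(q-1))}$. For every $N\ge4$, the optimal number of rankings of length $N$ has order $n+K^2/N^2$. Pairwise comparisons need at least order $K^3$.
\item \textbf{Four moments.} Under the same conditions, the optimal number of queries has order $n+K^{3/2}$. This is the value-based order exactly when $q\ge4$.
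\end{itemize}

The algorithms rest on one observation. If the sample losses have similar curvature, moving the query point shifts all stochastic gradients by nearly the same vector. A short gradient then turns through a large angle and a long one through a small angle. A ranking that covers both locations sees this angle for a single sample, and so carries information about the missing norm. The geometry is that of stereo triangulation and the epipolar constraint \citep{hartley}. We also borrow baby-step giant-step grids \citep{shanks} and the splitting of tails into geometric ranges used in one-bit mean estimation \citep{lau}.

\section{Notation and Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm and $e_1,\dots,e_d$ for the standard basis. The area and volume spanned by two or three vectors are $\norm{a\wedge b}$ and $\norm{a\wedge b\wedge c}$. The problem is
\[
\min_{x\in\RR^d} f(x)=\EE_\xi[f(x;\xi)].
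\]
Its optimal value is $f^*$, and the gradient noise is $\zeta(x;\xi)=\nabla f(x;\xi)-\nabla f(x)$.

\begin{assumption}\label{a1}
Each $\nabla f(\cdot;\xi)$ is $L$-Lipschitz, $f$ is $\mu$-strongly convex, and $\norm{\nabla f(0)}\le G$.
\end{assumption}
\begin{assumption}[Bounded moment]\label{a2}
For a given $q\in[2,\infty)$ and all $x$, we have $\EE\zeta(x;\xi)=0$ and $\EE\norm{\zeta(x;\xi)}^q\le\sigma^q$.
\end{assumption}
\begin{assumption}[Hessian similarity]\label{a3}
Each $\zeta(\cdot;\xi)$ is $\delta$-Lipschitz.
\end{assumption}

Assumption~\ref{a3} is common in distributed optimization \citep{shamir}. It always holds with $\delta=2L$, so it only names a parameter. We bound the noise rather than the stochastic gradient because a strongly convex function has unbounded gradient on $\RR^d$. All parameters are known, $G\ge\sigma$, and $\eps\le\sigma^2/\mu$. We set
\[
\kappa=\frac L\mu,\quad n=\frac{\sigma^2}{\mu\eps},\quad K=n^{\frac{q}{2(q-1)}},\quad
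\ell=\log\Big(2+\frac{G}{\sqrt{\mu\eps}}\Big),\quad \Lambda=(C_\Lambda d\kappa\ell)^2,
\]
where $C_\Lambda$ is a large absolute constant. The notation $O(\cdot)$ hides an absolute constant, and $O^*(\cdot)$ hides a fixed power of $\Lambda$.

A \emph{ranking of length $N$} submits $N$ points and costs $N$ queries. The oracle draws a fresh independent $\xi$ and sorts the points by $f(\cdot;\xi)$, breaking ties by position. That sample is never used again. A randomized adaptive algorithm \emph{solves} the problem if, on every instance satisfying Assumptions~\ref{a1}--\ref{a3}, its output obeys $f(\hat x)-f^*\le\eps$ with probability at least $0.8$. Let $T_N$ be the least worst-case number of rankings needed when all lengths are at most $N$. Let $Q$ be the least worst-case number of queries when lengths are unrestricted.

For bounded $v_1,v_2$, the order of $y+\alpha v_1$ and $y+\alpha v_2$ reports the sign of $\ip{\nabla f(y;\xi),v_1-v_2}$. We call this a \emph{probe} at $y$ in direction $v_1-v_2$. By smoothness, the report is correct whenever the inner product exceeds $\omega$ in modulus, provided $L\alpha(\norm{v_1}^2+\norm{v_2}^2)\le2\omega$. Reducing $\alpha$ costs no queries, so we take $\omega>0$ as small as needed in terms of the known parameters.

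\section{Algorithm Description}

Assume $d\ge3$. Algorithm~\ref{alg} is normalized descent at a decreasing gradient scale $D$. It obtains directions from one of two routines. Routine A uses long rankings and works down to the error floor. Routine B works with any length $N\ge4$.

\begin{algorithm}[h]
\caption{Rank-based descent without gradient norms}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} a direction routine and its quality $\vartheta\in(0,1]$.
\STATE Set $x=0$, $D_*=\sqrt{\mu\eps/2}$ and $I=\lceil\log_2(G/D_*)\rceil$.
\FOR{$D=2^ID_*,\,2^{I-1}D_*,\dots,D_*$}
\STATE Repeat $\lceil12\kappa/\vartheta^2\rceil$ times: get a unit vector $u$ from the routine at $(x,D)$ and set $x\leftarrow x-\vartheta Du/L$.
\ENDFOR
\STATE {\bf Output:} $x$.
\end{algorithmic}
\end{algorithm}

Within each call we rescale $x$ and $f$ so that $L=1$ and $D$ has a convenient value. This preserves $\kappa$, $\delta/\mu$ and the inequality $\sigma\le\sqrt{2n}\,D$. A routine that meets an undefined quantity, or would exceed its stated budget, returns an arbitrary unit vector.

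\paragraph{Routine A.}
Take $D=C_0\kappa$ for a large absolute constant $C_0$, and put
\[
m=\lceil C_0^2n\rceil,\qquad \Sigma=4\big(1+4\sqrt\kappa D+\sqrt{2n}D\big),\qquad \gamma=\frac1{48\kappa^2\Sigma^2}.
\]
Let $V=\operatorname{span}(e_1,e_2,e_3)$. Let $\mathcal W$ be a $1/(2\kappa)$-net of its unit sphere, of size $O(\kappa^2)$.
\begin{enumerate}
\item[A1.] Request $m$ rankings, each containing the design of Lemma~\ref{lem:dir} around $x$ and around every $x+w$, $w\in\mathcal W$. Ranking $i$ gives estimates $\hat u_i$ and $\hat u_i^w$ of the gradient directions of its sample at these points. For a unit $v\in V$, write $a_i(v)=\ip{\hat u_i^w,v}$, where $w$ is the net point nearest to $v$.
\item[A2.] Set $t_i=1+1/a_i(v)$ for some unit $v\in V$ orthogonal to $\hat u_i$. Let $\bar t$ be their average. Among the indices with $t_i\ge\bar t/2$, let $o$ have the smallest $t_i$.
\item[A3.] Choose a unit $v_i\in V$ orthogonal to both $\hat u_i$ and $\hat u_o$. Set $\hat z_i=\hat u_i\,a_o(v_i)/a_i(v_i)$. Return the direction of $\sum_i\hat z_i$.
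\end{enumerate}

\paragraph{Routine B.}
Take $D=14\sqrt d$. For a large absolute constant $C_1$, put
\[
\bar\sigma=20\sqrt{dn},\quad \bar k=\lceil\log_2\bar\sigma\rceil,\quad \nu=\Lambda^{-C_1},\quad \eta=\nu^2/\bar\sigma,\quad S=K/\nu^2.
\]
Note that $\sigma\le\bar\sigma$.
\begin{enumerate}
\item[B1.] For $0\le j\le\bar k+2$, draw $y_j$ independently and uniformly from the ball of radius $2^j$ around $x$. Write $g_j=\nabla f(y_j)$ and $b_j=g_{j+1}-g_j$. \emph{Triangle $j$} has the unknown vertices $g_j,g_{j+1},g_{j+2}$.
\item[B2.] For $j\le\bar k$, try to find the directions of the three sides of triangle $j$ by Lemma~\ref{lem:side}. If triangle $0$ fails, return $d^{-1/2}$ times the vector of majority signs of $O(\log(d/\nu))$ independent probes at $x$ along each axis. Otherwise let $k$ be the largest index such that triangles $0,\dots,k$ all succeed.
\item[B3.] Use the law of sines to build vectors $\hat b_0,\dots,\hat b_{k+1}$ with the measured directions and length ratios, normalized by $\norm{\hat b_k}=2^k$. They estimate $\chi b_j$, where $\chi=2^k/\norm{b_k}$.
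\item[B4.] Compute an estimate $\hat g_k$ of $\chi g_k$ by Lemma~\ref{lem:area}. Return the direction of $\hat g_k-\sum_{j<k}\hat b_j$.
\end{enumerate}

\section{Convergence Analysis}

We first state what the outer loop needs from a routine.

\begin{lemma}\label{lem:outer}
Algorithm~\ref{alg} makes $O(\kappa\ell/\vartheta^2)$ calls. Suppose that every call with
\begin{equation}\label{eq:range}
D\le\norm{\nabla f(x)}\le4\sqrt\kappa D
\end{equation}
returns $u$ with $\ip{u,\nabla f(x)}\ge\vartheta\norm{\nabla f(x)}$. Then the output satisfies $f(x)-f^*\le\eps$.
\end{lemma}
\begin{proof}
We show that stage $D$ reduces the gap $f(x)-f^*$ from at most $8D^2/\mu$ to at most $2D^2/\mu$. This suffices, because the initial gap is at most $G^2/(2\mu)$ and $2D_*^2/\mu=\eps$.

While the gap is at most $8D^2/\mu$, smoothness gives $\norm{\nabla f(x)}\le4\sqrt\kappa D$. If $\norm{\nabla f(x)}\ge D$, the step lowers $f$ by at least $\vartheta^2D^2/(2L)$. Otherwise the next gradient has norm at most $2D$, so the next gap is at most $2D^2/\mu$. Hence the gap reaches $2D^2/\mu$ within the stage and does not exceed it again.
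\end{proof}

\subsection{Events}\label{sec:events}

Throughout the analysis of Routine B we assume Eq.~\eqref{eq:range} and, in the rescaled units,
\begin{equation}\label{eq:delta}
\delta\le\nu^3/\bar\sigma.
\end{equation}
We write $a\lesssim b$ if $a\le\Lambda^Cb$ for an absolute constant $C$ that does not depend on $C_1$. We choose $C_1$ last, so any quantity $\lesssim\nu$ is negligible against any quantity $\gtrsim1$.

Since $K^{q-1}=n^{q/2}$ and $q\le2(q-1)$, every random variable $s\ge0$ with $(\EE s^q)^{1/q}\le\Lambda^C\sqrt n$ satisfies
\begin{equation}\label{eq:tail}
\EE[s\mathbf 1\{s>S\}]\le\frac{\EE s^q}{S^{q-1}}\le(\Lambda^{2C}\nu^2)^{q-1}\le\nu.
\end{equation}

Put $\zeta=\zeta(x;\xi)$ and $r=\EE\norm\zeta\le\bar\sigma$. For $j\le\bar k$, define two events over the draws in B1:
\begin{align*}
\cE_{j,1}&=\{\text{every altitude of triangle $j$ is at least }\Lambda^{-2}2^j\},\\
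\cE_{j,2}&=\{\EE_\xi\norm{\zeta\wedge g\wedge g'}\ge\tfrac12\Lambda^{-4}4^jr\text{ for every two vertices $g,g'$ of triangle $j$}\}.
\end{align*}
Let $\cE$ be the intersection of all of them. The sides of triangle $j$ have length at most $6\cdot2^j$, and its vertices have norm $\lesssim2^j$. On $\cE$, its sides have length $\gtrsim2^j$ and its angles have sine $\gtrsim1$.

\begin{lemma}\label{lem:event}
$\Pr(\cE)\ge1-(\bar k+1)/\Lambda$.
\end{lemma}
\begin{proof}
Let $F$ be a fixed affine subspace of dimension at most two. Since $d\ge3$, it lies in a hyperplane with some unit normal $a$. Along each line parallel to $a$, the function $\ip{\nabla f,a}$ grows at rate at least $1/\kappa$. So the line meets $\{y:\dist(\nabla f(y),F)\le\Lambda^{-2}2^i\}$ in length at most $2\kappa\Lambda^{-2}2^i$. The volumes of the unit balls in $\RR^{d-1}$ and $\RR^d$ have ratio at most $\sqrt d$. Therefore
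\[
\Pr\big(\dist(g_i,F)\le\Lambda^{-2}2^i\big)\le2\kappa\sqrt d\,\Lambda^{-2}\le1/(50\Lambda).
\]
Conditioning on two vertices at a time, $\cE_{j,1}$ fails with probability at most $3/(50\Lambda)$.

For fixed $\zeta$, apply the bound to $F=\operatorname{span}(\zeta)$ and then to $F=\operatorname{span}(\zeta,g)$. This gives $\norm{\zeta\wedge g\wedge g'}\ge\Lambda^{-4}4^j\norm\zeta$ except with probability $2/(50\Lambda)$. By Markov's inequality, the exceptional samples carry more than half of $\EE\norm\zeta$ with probability at most $4/(50\Lambda)$. A union bound over pairs and triangles finishes the proof.
\end{proof}

\section{Descent Direction}

\subsection{Long Rankings}

Routine A compares two samples along a direction that is tangent to both of their level sets. In that direction their gradients change by nearly the same amount, and the unknown curvature cancels in the ratio.

\begin{lemma}\label{lem:A}
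Suppose Eq.~\eqref{eq:range} holds and $\delta\sqrt n\le c_0\mu$ for a small absolute constant $c_0$. With probability at least $0.8$, the output of Routine A is within $1/50$ of $\nabla f(x)/\norm{\nabla f(x)}$.
\end{lemma}
\begin{proof}
Write $g=\nabla f(x)$, $\rho=\delta/\mu$, $z_i=\nabla f(x;\xi_i)$, $z_i^w=\nabla f(x+w;\xi_i)$ and $s_i=1+\norm{z_i}$. Bars denote averages over $i$. By Markov's inequality, with probability at least $13/16$,
\[
\norm{\bar z-g}\le4\sigma/\sqrt m\le6\kappa,\qquad \bar s\le1+\norm g+16\sigma,\qquad \overline{s^2}\le\Sigma^2.
\]
The rest of the proof is deterministic. Note that $s_i\le\sqrt m\,\Sigma\le\Sigma^2$ and $s_i-2\le\norm{z_i^w}\le s_i$.

Let $v\in V$ be a unit vector orthogonal to $\hat u_i$, with net point $w$. By strong convexity and smoothness,
\[
B(v):=\ip{\nabla f(x+w)-g,v}\in[1/(2\kappa),1].
\]
Lemma~\ref{lem:dir} gives $|\ip{z_i,v}|\le\gamma s_i$ and $\big|\norm{z_i^w}a_i(v)-\ip{z_i^w,v}\big|\le2\gamma s_i$. Assumption~\ref{a3} gives $|\ip{z_i^w-z_i,v}-B(v)|\le\rho/\kappa$. Hence
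\begin{equation}\label{eq:par}
\norm{z_i^w}\,a_i(v)=(1+\theta)B(v),\qquad |\theta|\le\theta_i:=2\rho+6\kappa\gamma s_i\le1/4.
\end{equation}

It follows that $s_i/2\le t_i\le4\kappa s_i$. The indices with $t_i\ge\bar t/2$ carry at least half of $\sum t_i$, so $t_o\bar t/2\le\overline{t^2}$. Together with $t_o\ge\bar t/2$, this gives
\[
s_o\ge\bar s/(16\kappa),\qquad s_o\bar s\le128\kappa^2\Sigma^2.
\]
Also $\bar s\ge\norm{\bar z}\ge D/2$, so $s_o\ge C_0/32\ge4$.

Apply Eq.~\eqref{eq:par} to $i$ and $o$ with the same vector $v_i$. The factor $B(v_i)$ cancels, and
\[
s_o\hat z_i=\big(1+O(1/s_o+\theta_o+\theta_i)\big)\norm{z_i^w}\hat u_i .
\]
The vector $\norm{z_i^w}\hat u_i$ is within $1+\gamma s_i\le2$ of $z_i$. Averaging over $i$, we obtain
\[
\Big\|\frac{s_o}m\sum_i\hat z_i-g\Big\|
=O\Big(\kappa+\frac{\bar s}{s_o}+\rho\bar s+\kappa\gamma(s_o\bar s+\Sigma^2)\Big)
=O(\kappa+\rho\bar s)=O(C_0^{-1}+c_0)\norm g.
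\]
The last step uses $\kappa=D/C_0$, $\sigma\le\sqrt{2n}D$ and $D\le\norm g$. For large $C_0$ and small $c_0$ the error is at most $\norm g/100$. Normalizing at most doubles the relative error.
\end{proof}

\subsection{Rankings of Prescribed Length}

A short ranking cannot measure any one sample accurately. Routine B instead uses sign changes between two locations to rule out wrong guesses for the common shift of the gradients. We use the conventions of Section~\ref{sec:events}, and $J$ denotes a perfect square.

\begin{lemma}\label{lem:side}
Assume $\cE$. Let $b$ be a side of triangle $j$, and let $h=2^j$. There is a procedure that uses $O^*(K+K^2/J)$ rankings of length $4\sqrt J$ and either fails or returns $b/\norm b$ with error $\lesssim\nu/h$. If $h\le r$, it fails with probability at most $\nu$.
\end{lemma}
\begin{proof}
Write $b=g'-g$, where $g,g'$ are the gradients of $f$ at the corresponding points $y,y'$. Put
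\[
w=\frac{y'-y}{\norm{y'-y}},\qquad \lambda=\ip{b,w}\in\big[\norm b/\kappa,\norm b\big],\qquad \beta=b/\lambda.
\]
We look for $\beta$ in $\cC_0=\{c:\ip{c,w}=1,\ \norm c\le2\kappa\}$. Let $\mathcal B\subset\cC_0$ be the ball of radius $\eta/3$ around $\beta$ in this hyperplane. If $A=\nabla f(y;\xi)$, then $\nabla f(y';\xi)=A+b+\psi$ with $\norm\psi\le6\delta h\le6\nu\eta h$. Since $\lambda\gtrsim h$,
\begin{equation}\label{eq:tol}
3\norm\psi+2\omega\le\eta\lambda.
\end{equation}

\emph{Testing a candidate $c$.} Fix an orthonormal basis of $c^\perp$. Draw an ordered pair $(u,u')$ of distinct basis vectors with random signs, and draw $U$ uniformly from $[0,1]$. By Lemma~\ref{lem:grid}, one ranking of length $4\sqrt J$ probes both $y$ and $y'$ in all the directions
\[
v(t)=u+tu'-2\eta w,\qquad t=-2+4(i+U)/J,\quad 0\le i<J.
\]
The test \emph{refutes} $c$ if some $v=v(t)$ is reported negative at $y$ and positive at $y'$. In that case $\norm v\le3$ and Eq.~\eqref{eq:tol} give $\ip{\beta,v}\ge-\eta$. Since $\ip{c,v}=-2\eta$, the half-space $\{c':\ip{c'-c,v}\ge0\}$ contains $\mathcal B$.

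\emph{The procedure.} To search a convex set $\cC\subset\cC_0$, test its centroid $\lceil\nu^{-2}(S+S^2/J)\rceil$ times. Return it if it is never refuted. Otherwise intersect $\cC$ with the half-space above and repeat. Give up if the volume is zero or after $\lceil3d\log(6\kappa/\eta)\rceil$ cuts. By Lemma~\ref{lem:grun}, a search can give up only if its initial set does not contain $\mathcal B$.

First search $\cC_0$, which must return some $c_0$. Then search each of the $2d$ sets
\[
\{c\in\cC_0:\ip{c-c_0,\pm e_i}\ge2\nu/h\}.
\]
If all these searches give up, return $c_0/\norm{c_0}$. Otherwise fail. In the first case $\norm{\beta-c_0}_\infty\le2\nu/h+\eta\le3\nu/h$. Since $\norm\beta\ge1$, the returned direction has the stated accuracy.

Now let $h\le r$. We claim that if $\norm{c-\beta}\ge\nu/h$, then one test refutes $c$ with probability
\begin{equation}\label{eq:ref}
\gtrsim\nu\min\{1/S,\ J/S^2\}.
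\end{equation}
Given the claim, such a centroid survives its tests with probability at most $\nu^2$. Fewer than $1/\nu$ centroids are tested. So with probability at least $1-\nu$, every returned point is at distance less than $\nu/h$ from $\beta$, and all $2d$ searches give up. We prove the claim in three steps.

\emph{Step 1: the stochastic gradients do not lie near a plane through $b$.} Let $\Pi=\operatorname{span}(b,c)$, $X=\dist(A,\Pi)$ and $X_0=\dist(g+\zeta,\Pi)$. Three vectors in $\Pi$ span zero volume, so
\[
\norm{\zeta\wedge g\wedge g'}=\norm{(g+\zeta)\wedge g\wedge b}\le\norm b\big(\norm gX_0+\norm{g+\zeta}\dist(g,\Pi)\big).
\]
Jensen's inequality gives $\dist(g,\Pi)\le\EE X_0$. As $\norm g\lesssim h\le r$, the right side has expectation $\lesssim hr\,\EE X_0$. Event $\cE_{j,2}$ now yields $\EE X_0\gtrsim h$. Since $|X-X_0|\le4\delta h$, we also have $\EE X\gtrsim h$.

\emph{Step 2: good samples.} Fix $\xi$. Choose $(u,u')$ to maximize
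\[
\Delta=a'\ip{b,u}-a\ip{b,u'},\qquad\text{where } a=\ip{A,u},\quad a'=\ip{A,u'}.
\]
By swapping the pair and changing signs, we may also require $a'\ge|a|$. The projections of $A$ and $b$ onto $c^\perp$ span area $X\dist(b,\RR c)$, so $\Delta\ge X\dist(b,\RR c)/d$. Because $\ip{\beta,w}=\ip{c,w}=1$, we have $\norm{\beta\wedge c}\ge\norm{\beta-c}$. Hence $\dist(b,\RR c)\ge\lambda\norm{\beta-c}/(2\kappa)$, and
\[
\Delta\gtrsim\nu X.
\]
Put $s=\norm A+\norm b$, so that $X\le s$ and $(\EE s^q)^{1/q}\lesssim\sqrt n$. Call $\xi$ \emph{good} if $s\le S$ and $\Delta\ge\eta(1+40\norm A\norm b)$. Samples with $s>S$ contribute at most $\nu$ to $\EE X$, by Eq.~\eqref{eq:tail}. Samples violating the second condition contribute $\lesssim\eta h\bar\sigma/\nu=\nu h$. Therefore $\EE[X\mathbf 1\{\text{good}\}]\gtrsim h\ge1$.

\emph{Step 3: a good sample refutes $c$ on an interval.} Write $\ip{A,v(t)}=a'(t-t_0)$. Since $\Delta\le\sqrt2a'\norm b$, goodness gives $a'\ge28\eta\norm A$, so $|t_0|\le1.1$. Direct substitution gives
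\[
\ip{b,v(t_0)}\ge\frac{\Delta-4\eta\norm A\norm b}{a'}\ge\frac{0.9\Delta}{a'}.
\]
Take any $t$ with $\Delta/(4s^2)\le t_0-t\le\Delta/(2s^2)$. It lies in $[-2,2]$, because $\Delta\le s^2/4$. Eq.~\eqref{eq:tol} gives $|\ip{\psi,v(t)}|\le\eta\norm b\le\Delta/(40a')$. Using $\eta/(2S)\le a'\le s$, we find
\[
\ip{A,v(t)}\le-\frac{\eta^2}{8S^3},\qquad \ip{A+b+\psi,v(t)}\ge\frac{0.87\Delta}{a'}-\frac{\Delta}{2s}\ge\frac{\eta}{3S}.
\]
For small $\omega$ both signs are reported correctly, so this $t$ refutes $c$.

The test draws the required pair with probability at least $1/(4d^2)$. Its grid meets the interval with probability at least $\min\{1,J\Delta/(16S^2)\}$. Since $X\le S$, this is $\gtrsim\nu X\min\{1/S,J/S^2\}$. Taking the expectation over good samples proves Eq.~\eqref{eq:ref}.
\end{proof}

Once the shift is known, the two directions of a sample determine a triangle over a known base. Its area is linear in the stochastic gradient, and four points suffice to test whether a given point lies inside it.

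\begin{lemma}\label{lem:area}
Let $y,y'$ and $\hat b$ be known, let $H=\norm{\hat b}\gtrsim1$, and let $0<\chi\lesssim1$. Put $Z=\chi\nabla f(y;\xi)$ and $R=\norm Z+H$. Suppose that
\[
\norm{\chi\nabla f(y';\xi)-Z-\hat b}\lesssim\nu\ \text{ for all }\xi,\qquad \EE R\lesssim H,\qquad (\EE R^q)^{1/q}\lesssim\sqrt n.
\]
For any unit $a\perp\hat b$, one can estimate $\EE\ip{Z,a}_+$ with error $\lesssim\nu$ and failure probability at most $\nu$. This takes $O^*(n+K^2/J)$ rankings of length $4\sqrt J$, or $O^*(n+K^{3/2})$ queries if lengths are unrestricted.
\end{lemma}
\begin{proof}
Put $a_1=-\hat b/H$, $Z_1=\ip{Z,a_1}$ and $Z_2=\ip{Z,a}$. For $p=(p_1,p_2)$ with $p_2>0$, let
\[
W=p_1Z_2-p_2Z_1,\qquad \tau=|p_1|+p_2+H.
\]
Probe $y$ in direction $p_1a-p_2a_1$, and probe $y'$ in direction $p_2a_1-(p_1-H)a$. The reports are the signs of $W$ and $H(Z_2-p_2)-W$, each up to an additive error $\nu'\tau$ for a known $\nu'\lesssim\nu$. Without errors, both are positive exactly when $Z_2>0$ and $p$ lies in the triangle with vertices $(0,0)$, $(H,0)$ and $(Z_1,Z_2)$. This region has area $H(Z_2)_+/2$.

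\emph{Bias.} Call $p$ a \emph{hit} if $\nu'\tau\le Hp_2/4$ and both reports are positive. A hit satisfies
\begin{equation}\label{eq:hit}
-\nu'\tau\le W\le H(Z_2-p_2)+\nu'\tau.
\end{equation}
This implies $p_2\le2Z_2$, then $-H/2\le W/Z_2\le3H/2$, and then $\tau\le3R$. In particular, the hits on a horizontal line lie in an interval of length $2H$.

By Eq.~\eqref{eq:hit}, each horizontal section of the possible hits is longer than that of the triangle by at most $6\nu'R/Z_2$. So their area is at most $H(Z_2)_+/2+12\nu'R$. Conversely, points of the triangle have $\tau\le3R$. Such a point is surely a hit if $p_2\ge12\nu'R/H$ and its horizontal distance to both slanted sides exceeds $3\nu'R/Z_2$. These conditions remove area at most $18\nu'R$.

Let $t$ range over $H,2H,4H,\dots$, up to the first value that is at least $3S$. Draw $p_2$ uniformly from $(0,t]$, and take $J$ equally spaced values $p_1\in[-t,t]$ with a uniform shift. Both probe directions are affine in $p_1$, so one ranking of length $4\sqrt J$ tests all these points by Lemma~\ref{lem:grid}. Define
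\[
Y_t=\frac{4t^2}{HJ}\cdot\#\{\text{hits with }\norm p_\infty>t/2\},
\]
counting all hits when $t=H$. The area bounds give
\[
\Big|\sum_t\EE[Y_t\mid\xi]-(Z_2)_+\Big|\le\frac{36\nu'R}H+R\mathbf 1\{R>S\}.
\]
By $\EE R\lesssim H$ and Eq.~\eqref{eq:tail}, the bias of $\sum_tY_t$ is $\lesssim\nu$.

\emph{Variance.} There are at most $1+HJ/t$ hits, so $0\le Y_t\le4t(1+t/(HJ))$. Also $\EE[Y_t\mid\xi]\le4t$, and $Y_t=0$ unless $R\ge t/6$. With $P_t=\Pr(R\ge t/6)$ and $q'=\min\{q,4\}$, we obtain
\[
\EE Y_t^2\le16t^2\Big(1+\frac t{HJ}\Big)P_t,\qquad
P_t\lesssim\min\Big\{\frac Ht,\ \frac n{t^2},\ \frac{n^{q'/2}}{t^{q'}}\Big\}.
\]
Let $V_t$ be the resulting known bound on $\EE Y_t^2$. Average $\lceil V_t/\nu^4\rceil$ independent copies of each $Y_t$ and add the averages. There are at most $1/\nu$ values of $t$, so the variance is at most $\nu^3$. Chebyshev's inequality gives the stated accuracy.

\emph{Cost.} For fixed $J$, we have $V_t\lesssim n+S^2/J$. If lengths are unrestricted, take $J=\lceil\sqrt{t/H}\rceil^2$ for each $t$. Bounding $P_t$ by the geometric mean of its first and third bounds gives
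\[
\sqrt J\,V_t\lesssim t^{2-q'/2}n^{q'/4}\lesssim S^{2-q'/2}n^{q'/4}.
\]
This is $n$ when $q\ge4$. When $q<4$ it is $O^*(K^{3/2})$, because $n^{q/4}=K^{(q-1)/2}$.
\end{proof}

We can now combine the two procedures. The scale is fixed at the largest triangle, where directions are most accurate. This keeps the errors from growing along the chain.

\begin{lemma}\label{lem:B}
Under Eqs.~\eqref{eq:range} and \eqref{eq:delta}, Routine B returns $u$ with $\ip{u,\nabla f(x)}\ge\norm{\nabla f(x)}/(2\sqrt d)$, except with probability $(\bar k+2)/\Lambda$.
\end{lemma}
\begin{proof}
Assume that $\cE$ holds and that all procedures and majority votes meet their guarantees. The total failure probability is at most $(\bar k+1)/\Lambda+O((\bar k+d)\nu)\le(\bar k+2)/\Lambda$.

Suppose triangle $0$ fails. Then $r<1$ by Lemma~\ref{lem:side}. By Markov's inequality, a probe along $e_i$ has the sign of $\partial_if(x)$ with probability at least $2/3$ whenever $|\partial_if(x)|>3\EE|\zeta_i|+\omega$. The majority is correct for all such $i$. Since $\sum_i\EE|\zeta_i|\le\sqrt d$,
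\[
\sqrt d\,\ip{u,\nabla f(x)}\ge\norm{\nabla f(x)}_1-7\sqrt d\ge\norm{\nabla f(x)}/2.
\]

Otherwise $r\le2^{k+1}$, because either triangle $k+1$ failed or $k=\bar k$. On $\cE$ we have $1\lesssim\chi\lesssim1$. The angles of triangle $j$ have sine $\gtrsim1$, so its measured directions give $\norm{b_j}/\norm{b_{j+1}}$ with relative error $\lesssim\nu2^{-j}$. Multiplying these ratios downward from $k$, the relative error of $\hat b_j$ is $\lesssim\nu\sum_{i\ge j}2^{-i}$. The vector $\hat b_{k+1}$ comes directly from triangle $k$. Since $\norm{b_j}\le3\cdot2^j$,
\[
\norm{\hat b_j-\chi b_j}\lesssim\nu\qquad(0\le j\le k+1).
\]

Apply Lemma~\ref{lem:area} at $y=y_k$, once with $(y',\hat b)=(y_{k+1},\hat b_k)$ and once with $(y_{k+2},\hat b_k+\hat b_{k+1})$. Its first hypothesis follows from the last display and Eq.~\eqref{eq:delta}. The other two follow from $r\lesssim2^k\lesssim H\lesssim\sqrt n$ and Assumption~\ref{a2}.

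Let $a$ run over both signs of an orthonormal basis of each $\hat b^\perp$. This estimates the projections of $\chi g_k$ onto two hyperplanes whose angle has sine $\gtrsim1$. Least squares then gives $\hat g_k$ with $\norm{\hat g_k-\chi g_k}\lesssim\nu$. Since $g_0=g_k-\sum_{j<k}b_j$ and $\norm{g_0-\nabla f(x)}\le1$,
\[
\Big\|\chi^{-1}\Big(\hat g_k-\sum_{j<k}\hat b_j\Big)-\nabla f(x)\Big\|\le2\le\norm{\nabla f(x)}/4.
\]
Thus $\ip{u,\nabla f(x)}\ge\norm{\nabla f(x)}/2$.
\end{proof}

\section{Main Theorems and Query Complexities}

The first two theorems give the upper bounds, and the third shows that their exponents cannot be improved. Assumptions~\ref{a1}--\ref{a3} and $n\ge1$ are in force throughout.

\begin{theorem}\label{thm:A}
There is an absolute constant $c_0\in(0,1)$ with the following property. If $d\ge3$ and $\delta\sqrt n\le c_0\mu$, the problem is solved by $O(\kappa n\ell\log(2\kappa\ell))$ rankings, each of length $O\big(d\kappa^{9/2}\sqrt{n\log(d\kappa n)}\big)$.
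\end{theorem}
\begin{proof}
Use Algorithm~\ref{alg} with $\vartheta=1/2$. At each call, run Routine A independently $O(\log(2\kappa\ell))$ times. Select an output that is within $2/50$ of more than half of the outputs. By Lemma~\ref{lem:A} and Hoeffding's inequality, with probability at least $0.8$ the selected vector is within $3/50$ of the gradient direction in every call satisfying Eq.~\eqref{eq:range}. Lemma~\ref{lem:outer} gives the accuracy. The length follows from Lemma~\ref{lem:dir}, since $|\mathcal W|=O(\kappa^2)$ and $1/\gamma=O(\kappa^5n)$.
\end{proof}

\begin{theorem}\label{thm:B}
There is an absolute constant $C_2$ with the following property. If $d\ge3$ and $\delta\sqrt n\le\mu\Lambda^{-C_2}$, then
\[
T_N=O^*\Big(n+\frac{K^2}{N^2}\Big)\ \text{ for every }N\ge4,\qquad Q=O^*\big(n+K^{3/2}\big).
\]
\end{theorem}
\begin{proof}
For large $C_2$ the hypothesis implies Eq.~\eqref{eq:delta}. Use Routine B with $\vartheta=1/(2\sqrt d)$. There are $O(d\kappa\ell)$ calls, and by Lemma~\ref{lem:B} each fails with probability $O(d\ell)/\Lambda$. For large $C_\Lambda$ the total is at most $0.2$, so Lemma~\ref{lem:outer} applies.

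For $T_N$, take $J=\lfloor N/4\rfloor^2$ in Lemmas~\ref{lem:side} and \ref{lem:area}, and use $K\le n$. For $Q$, take $J=\lceil\sqrt K\rceil^2$ in Lemma~\ref{lem:side} and unrestricted lengths in Lemma~\ref{lem:area}.
\end{proof}

\begin{theorem}\label{thm:low}
Let $\kappa\ge2$.
\begin{enumerate}
\item[(a)] If $\min\{\delta,\mu\}\sqrt n\ge9\mu$, no algorithm solves the problem, whatever the number and length of its rankings.
\item[(b)] If $n\ge2304q$, then for every $\delta\ge0$ and $N\ge2$,
\[
T_N\ge c_q\Big(n+\frac{K^2}{\sqrt d\,N^2}\Big),\qquad Q\ge c_q\Big(n+\frac{K^{3/2}}{d^{1/4}}\Big),\qquad T_2\ge c_q\frac{K^3}{d},
\]
where $c_q>0$ depends only on $q$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use pairs of instances whose minimizers are more than $2\sqrt{2\eps/\mu}$ apart. Their $\eps$-optimal sets are disjoint. A successful algorithm must therefore produce transcripts at total variation distance at least $0.6$.

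Let $\phi_R(x)=\norm x^2/2$ for $\norm x\le R$, and $\phi_R(x)=R\norm x-R^2/2$ otherwise. This function is convex, $1$-smooth, $R$-Lipschitz and increasing in $\norm x$. All losses below are $\mu$-strongly convex and $2\mu$-smooth, and all instances have $\norm{\nabla f(0)}\le\sigma$.

\emph{(a)} Put $\delta'=\min\{\delta,\mu\}$ and $R=\sigma/(2\mu)$, and let $\xi$ be uniform on $\{\pm1\}$. For $\theta=\pm1$, define
\[
f_\theta(x;\xi)=\frac\mu2\norm{x-\xi Re_1}^2+\mathbf 1\{\xi=\theta\}\,\delta'\phi_R(x-\xi Re_1).
\]
The noise is $\delta'/2$-Lipschitz and has norm at most $3\mu R/2\le\sigma$. Both instances rank points by their distance to $\xi Re_1$, so the transcripts have the same law. The minimizers are $\theta\delta'Re_1/(2\mu+\delta')$. Their distance is at least $\delta'\sigma/(3\mu^2)\ge3\sqrt{\eps/\mu}$, which proves (a).

\emph{(b)} First take $f(x;\xi)=\frac\mu2\norm x^2+\xi x_1$ with $\xi\sim\mathcal N(\pm2\sqrt{\mu\eps},\sigma^2/q)$. Even if $\xi$ is revealed, each sample contributes Kullback--Leibler divergence $8q/n$. By Pinsker's inequality, $\Omega(n/q)$ rankings are needed.

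For the other terms, put $M=6\sqrt{\mu\eps}$, $p=(24\sqrt{q/n})^{q/(q-1)}\le1/2$ and $s=M/p$. Note that $pK$ depends only on $q$. Let $B\sim\mathrm{Bernoulli}(p)$ and $Z\sim\mathcal N(se_1,s^2I_d/d)$ be independent. For $\theta\in\{0,1\}$, define
\[
f_\theta(x;\xi)=\frac\mu2\norm x^2+\theta\mu\,\phi_{M/\mu}(x)+B\ip{Z,x}.
\]
The noise $BZ-Me_1$ does not depend on $x$, and its $L^q$ norm is at most $4\sqrt q\,p^{1/q}s=\sigma$. The minimizers $-Me_1/((1+\theta)\mu)$ are $3\sqrt{\eps/\mu}$ apart.

Run the algorithm on both instances with the same randomness. If $B=0$, both rank by $\norm x$ and give the same answer. If $B=1$, the order of $x\ne x'$ is the sign of $\ip{Z,v}+c_\theta$, where $v=(x-x')/\norm{x-x'}$ and $|c_1-c_0|\le M$. Since $\ip{Z,v}$ has standard deviation $s/\sqrt d$, the two orders differ with probability at most $p\sqrt d$. Thus a ranking of length $N$ separates the runs with probability at most
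\[
p\min\{1,N^2p\sqrt d\}\le\min\big\{N^2p^2\sqrt d,\ Np^{3/2}d^{1/4}\big\}.
\]
Summing over the rankings proves the bounds on $T_N$ and $Q$.

For $N=2$, reveal $B$ as well. When $B=1$, the answer is the sign of a unit-variance Gaussian whose mean changes by at most $p\sqrt d$ with $\theta$. Each comparison therefore contributes divergence at most $p^3d/2$, and Pinsker's inequality gives the bound on $T_2$.
\end{proof}

Combining the three theorems gives the following characterization. Here $\Theta^*$ hides powers of $\Lambda$ and constants depending on $q$.

\begin{corollary}
Let $d\ge3$ and $\kappa\ge2$.
\begin{enumerate}
\item[(i)] If $\delta\le c_0\mu$, the infimum of the attainable accuracies is $\Theta(\sigma^2\delta^2/\mu^3)$.
\item[(ii)] If $q=2$, $n\ge4608$ and $\delta\sqrt n\le c_0\mu$, then $Q=\Theta^*(n^{3/2})$.
\item[(iii)] If $n\ge2304q$ and $\delta\sqrt n\le\mu\Lambda^{-C_2}$, then
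\[
T_N=\Theta^*\Big(n+\frac{n^{q/(q-1)}}{N^2}\Big)\ \text{ for every }N\ge4,\qquad
Q=\Theta^*\Big(n+n^{\frac{3q}{4(q-1)}}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{remark}
With $d+1$ function values per sample, finite differences and Lemma~\ref{lem:outer} give $O^*(n)$ queries for every $\delta$. The first construction in Theorem~\ref{thm:low}(b) shows that this order is optimal. In the regime of (iii), rankings match it if and only if $q\ge4$. Rankings of constant length never match it, since $q/(q-1)>1$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:low} does not apply to the method of \citet{ye}, whose step size uses the stochastic gradient norms. Routine A shows that these norms can be recovered approximately, up to a common factor, from the rankings themselves. Under bounded variance, having to do without them multiplies the query complexity by a factor of order $\sqrt n$.
\end{remark}

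\section{Conclusion}

For smooth strongly convex problems in dimension at least three, the variation in curvature between samples determines the accuracy that rankings can reach. Above this floor, the noise tails and the ranking length determine the cost. In the regime of Theorem~\ref{thm:B} with bounded variance, function values, unrestricted rankings and rankings of four points need order $\eps^{-1}$, $\eps^{-3/2}$ and $\eps^{-2}$ queries, respectively. Pairwise comparisons need at least order $\eps^{-3}$.

The bounds are tight in $\eps$ and $N$, but we have not optimized their dependence on $d$ and $\kappa$. The algorithms rely on exact rankings of nearby points. We give no upper bounds for $N\le3$, for $d\le2$, or for nonconvex objectives.

\appendix
\section{Useful Lemmas}

\begin{lemma}\label{lem:grid}
For any vectors $v,v'$, the order of $2m$ points near $y$ provides probes at $y$ in all directions $v+iv'$, $0\le i<m^2$.
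\end{lemma}
\begin{proof}
Use the points $y+\alpha(v+av')$ and $y-\alpha bmv'$ for $0\le a,b<m$. Their differences are $\alpha(v+(a+bm)v')$.
\end{proof}

The square-root dependence in the next lemma is due to \citet{pan}, who use a random design. We need a version that holds for all gradients at once.

\begin{lemma}\label{lem:dir}
For $0<\gamma<1$, there is a fixed design of $O\big(d\sqrt{\gamma^{-1}\log(2d/\gamma)}\big)$ points near $y$ with the following property. For every $\xi$, its order determines a unit vector $\hat u$ such that $z=\nabla f(y;\xi)$ satisfies $\big\|\norm z\hat u-z\big\|\le\gamma(1+\norm z)$.
\end{lemma}
\begin{proof}
Put $\gamma'=\gamma/8$ and $m=\big\lceil(\log(\sqrt d/\gamma')/\gamma')^{1/2}\big\rceil$. Use the points $y\pm\alpha te_i$ with $t\in\{\exp(-\gamma'a),\exp(-\gamma'ma):0\le a\le m\}$. Let $u^*$ be the signed axis for which $y+\alpha u^*$ has the largest loss. Then $\ip{z,u^*}\ge\norm z_\infty-\omega$.

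The ratios of two values of $t$ include $s=\exp(-\gamma'i)$ for all $0\le i\le m^2$. So for each signed axis $u$ and each such $s$, the order reports whether $\ip{z,u}>s\ip{z,u^*}$, with tolerance $\omega$ once $\alpha$ is small. Let $s_u$ be the largest $s$ reported true, or $0$ if there is none. The smallest $s$ is at most $\gamma'/\sqrt d$. Hence
\[
\big|s_u\norm z_\infty-\ip{z,u}_+\big|\le\gamma'\ip{z,u}_++\gamma'\norm z/\sqrt d+2\omega.
\]
It follows that $\norm z_\infty\sum_us_uu$ is within $3\gamma'\norm z+4\sqrt d\,\omega$ of $z$. Let $\hat u$ be the direction of $\sum_us_uu$, chosen arbitrarily if the sum vanishes. Rescaling to length $\norm z$ at most doubles the error.
\end{proof}

\begin{lemma}[\citealp{grunbaum}]\label{lem:grun}
A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.
\end{lemma}

\begin{thebibliography}{99}
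\bibitem[Bernstein et al.(2019)]{bernstein} J. Bernstein, J. Zhao, K. Azizzadenesheli and A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. \emph{ICLR}, 2019.
\bibitem[Boucherouite et al.(2024)]{boucherouite} S. Boucherouite, G. Malinovsky, P. Richt\'arik and E. H. Bergou. Minibatch stochastic three points method for unconstrained smooth minimization. \emph{AAAI}, 2024.
\bibitem[Chayti et al.(2025)]{chayti} E. M. Chayti, T. El Bakkali El Kadi, O. Saadi and M. Jaggi. Stochastic optimization with random search. arXiv:2510.15610, 2025.
\bibitem[Chen et al.(2026)]{chen} Q. Chen, K. Scheinberg and Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.
\bibitem[Gr\"unbaum(1960)]{grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10:1257--1261, 1960.
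\bibitem[Hansen and Ostermeier(2001)]{hansen} N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. \emph{Evolutionary Computation}, 9:159--195, 2001.
\bibitem[Hartley and Zisserman(2004)]{hartley} R. Hartley and A. Zisserman. \emph{Multiple View Geometry in Computer Vision}. Cambridge University Press, second edition, 2004.
\bibitem[Lau and Scarlett(2025)]{lau} I. Lau and J. Scarlett. Sequential 1-bit mean estimation with near-optimal sample complexity. arXiv:2509.21940, 2025.
\bibitem[Ouyang et al.(2022)]{ouyang} L. Ouyang et al. Training language models to follow instructions with human feedback. \emph{NeurIPS}, 2022.
\bibitem[Pan et al.(2026)]{pan} Z. Pan, Y. Xia and C. S. Chan. When do rankings beat signs? Gradient direction recovery under even nuisance. arXiv:2611.26055, 2026.
\bibitem[Saha et al.(2021)]{saha} A. Saha, T. Koren and Y. Mansour. Dueling convex optimization. \emph{ICML}, 2021.
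\bibitem[Shamir et al.(2014)]{shamir} O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.
\bibitem[Shanks(1971)]{shanks} D. Shanks. Class number, a theory of factorization, and genera. \emph{Proceedings of Symposia in Pure Mathematics}, 20:415--440, 1971.
\bibitem[Tang et al.(2024)]{tang} Z. Tang, D. Rybin and T.-H. Chang. Zeroth-order optimization meets human feedback: provable learning via ranking oracles. \emph{ICLR}, 2024.
\bibitem[Ye(2025)]{ye} H. Ye. Explicit and non-asymptotic query complexities of rank-based zeroth-order algorithm on stochastic smooth functions. arXiv preprint, December 2025.
\end{thebibliography}
\end{document}
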